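# THE LEAST POSSIBLE RISK INFLATION IN MULTIPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

> With $p$ orthogonal predictors, not knowing which ones are relevant multiplies the predictive risk by about $2\log p$. We ask how small this risk inflation can be made by a favorable correlation structure, and how much collinearity is needed. Among designs with condition number at most $\kappa\le p$, the smallest value is $2\log(p/\kappa)+o(\log p)$. Among designs whose variance inflation factors are at most $v$, it is of order $1+\log p/\log v$, up to a power of $\log\log v$. In particular, any given percentage (below 100) of the logarithmic price can be removed while the variance inflation factors stay bounded. Bounded risk inflation requires $\log v\ge c\log p$, and is possible once $\log v\ge(\log p)^{1+\epsilon}$. The lower bounds apply to all estimators. The upper bounds are attained by subset selection with a linear dimensionality penalty, which is shown to be minimax up to a universal constant on every design when suitably tuned.

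## 0. Introduction.

Suppose that a response is to be predicted from $p$ candidate variables, an unknown number of which have zero coefficients. Foster and George (1994) measured the cost of this ignorance by the *risk inflation*, the largest ratio of an estimator's risk to that of least squares on the relevant variables. They proved that the best value for orthogonal predictors is asymptotically $2\log p$; see also Donoho and Johnstone (1994). For correlated predictors they studied the *worst* design, on which their procedure has risk inflation about $4\log p$. They remarked that a better penalty might be found for a particular design. This suggests the opposite question. What happens on the *best* design? Must every set of $p$ linearly independent predictors cost a multiple of $\log p$?

Later work has mostly concerned upper bounds valid for all designs [Birgé and Massart (2001)] and matching lower bounds for nearly orthogonal ones [Raskutti, Wainwright and Yu (2011), Rigollet and Tsybakov (2011), Verzelen (2012)]. Verzelen singles out the exact dependence on the design as a challenging question. The closest work is Abramovich and Grinshtein (2010), who speak of a "blessing of multicollinearity." With $k$ relevant variables, their minimax lower bound is of order $\tau k\log(ep/k)$, where $\tau$ is the ratio of the extreme $2k$-sparse eigenvalues. They attain it under further conditions, which include a bound on the coefficients. Correlation is also known to help the lasso [Hebiri and Lederer (2013), Dalalyan, Hebiri and Lederer (2017)]. Risk inflation, however, is a supremum over coefficients of every magnitude and models of every size, and such gains need not survive it. For example, free-knot splines of fixed degree cost only an iterated logarithm when there are very few knots, but the full logarithm returns when there are more [Shen, Han and Han (2020)].

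In this paper the blessing is measured against two standard diagnostics of collinearity, the largest variance inflation factor and the condition number. For the first, the factor $\tau$ in the lower bound is improved to $1/\log(e/\tau)$, and this leads to the inequality
$$(\text{risk inflation})\times\log(e\times\text{variance inflation})\ \ge\ c\log p .$$
The main result is a construction showing that this inequality is nearly attained, for all model sizes at once and with no restriction on the coefficients. For the condition number, the same construction leads to the exact first-order answer.

Section 1 gives the definitions. Section 2 finds the minimax risk inflation of an arbitrary design up to a universal constant, together with a penalty which achieves it. Section 3 treats variance inflation, and Section 4 treats the condition number. Section 5 concludes with what remains open. The lemmas and the construction are in the Appendix.

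## 1. The minimax risk inflation of a design.

Let
$$Y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$
where $\sigma^2$ is known and is taken to be 1. The $p\ge2$ columns $X_1,\dots,X_p$ of the *design* $X$ are linearly independent, centered and of unit length, so that $X'X$ is their correlation matrix. The intercept is always fitted and is not counted in $p$. The predictive risk of an estimator is
$$R(\beta,\hat\beta)=E\big|(\hat\beta_0-\beta_0)\mathbf 1+X(\hat\beta-\beta)\big|^2 .$$

For $\gamma\subset\{1,\dots,p\}$, let $P_\gamma$ be the projection onto the span of $\{X_i:i\in\gamma\}$, and put $B_\gamma=|X\beta-P_\gamma X\beta|$. Least squares on a fixed $\gamma$ has risk $1+|\gamma|+B_\gamma^2$. Let $|\beta|_0$ be the number of nonzero components of $\beta$. The two versions of risk inflation introduced by Foster and George are
$$\mathrm{RI}(\hat\beta)=\sup_{\beta_0,\beta}\frac{R(\beta,\hat\beta)}{1+|\beta|_0},\qquad 
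\widetilde{\mathrm{RI}}(\hat\beta)=\sup_{\beta_0,\beta}\frac{R(\beta,\hat\beta)}{\min_\gamma(1+|\gamma|+B_\gamma^2)} . \tag{1.2}$$
Clearly $\mathrm{RI}\le\widetilde{\mathrm{RI}}$. Their canonical procedure with penalty $\Pi$ fits by least squares the model
$$\gamma_\Pi=\arg\min_\gamma\,[\mathrm{SSE}_\gamma+\Pi|\gamma|], \tag{1.3}$$
where $\mathrm{SSE}_\gamma$ is the residual sum of squares. We write $\mathrm{RI}(\gamma_\Pi)$ for its risk inflation.

The *minimax risk inflation* of the design is
$$\mathrm{RI}^*(X)=\inf_{\hat\beta}\mathrm{RI}(\hat\beta), \tag{1.4}$$
the infimum being over all estimators. Let $R_k$ be the minimax value of $E|X(\hat\beta-\beta)|^2$ over $|\beta|_0\le k$ when $\beta_0=0$. Then
$$\mathrm{RI}^*(X)\ge 1,\qquad \mathrm{RI}^*(X)\ge R_k/(k+1), \tag{1.5}$$
the first bound being the cost of the intercept.

Collinearity will be measured by the largest variance inflation factor and by the condition number,
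$$V(X)=\max_i\,[(X'X)^{-1}]_{ii},\qquad \kappa(X)=\lambda_{\max}/\lambda_{\min},$$
where the eigenvalues are those of $X'X$. Note that $1\le V(X)\le1/\lambda_{\min}$. All of these quantities depend on $X$ only through $X'X$, and every positive definite correlation matrix occurs as soon as $n>p$. The letters $c$ and $C$ denote positive universal constants which may change from line to line.

## 2. A penalty for each design.

Define
$$F(X)=E\max_{\gamma\ne\emptyset}\frac{|P_\gamma\varepsilon|^2}{|\gamma|},\qquad M_k=\max_{|\gamma|\le k}|P_\gamma\varepsilon| . \tag{2.1}$$
Thus $F(X)$ is the expected value of the largest $F$ statistic (with known variance) when all subsets are fitted to pure noise. It satisfies $1\le F(X)\le C\log p$, and it does not increase when columns are deleted.

**THEOREM 2.1.** *For every design, with $F=F(X)$:*

(i) $\mathrm{RI}^*(X)\ge cF$.

(ii) $\widetilde{\mathrm{RI}}(\gamma_{16F})\le 65F$.

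(iii) $\mathrm{RI}(\gamma_\Pi)\ge 3\Pi/32$ *for every* $\Pi\ge16F$.

PROOF. By Lemma A.2 and (1.5), $(EM_k)^2\le Ck\,\mathrm{RI}^*(X)$ for all $k$. Together with (A.2), this gives (i). For (ii), take $a=1/2$ and $f=F$ in Lemma A.1(i). The risk is then at most $65+3B_\gamma^2+64F|\gamma|$ for every $\gamma$.

For (iii), let $X\beta=\frac12\sqrt\Pi\,X_1$. By Markov's inequality, the maximum defining $F$ is less than $\Pi/4$ with probability at least $3/4$. On that event $|P_\gamma Y|^2<\Pi|\gamma|$ for all $\gamma\neq\emptyset$. The empty model is then selected, and the loss is at least $\Pi/4$. □

So on every design the two criteria (1.2) have minimax values of the same order, and no estimator improves on a well-chosen linear penalty by more than a constant factor. By (iii), the penalty $2\log p$ is wasteful whenever $F(X)=o(\log p)$.

The tools in this proof are classical: the basic inequality of Birgé and Massart (2001) and the local entropy of Le Cam (1973). Plan, Vershynin and Yudovina (2017) compare Gaussian widths with local packing numbers for general constraint sets. No condition on $X$ is needed here because the difference of two $k$-sparse vectors is $2k$-sparse, and risk inflation is insensitive to doubling $k$.

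## 3. Risk inflation against variance inflation.

The least risk inflation compatible with variance inflation $v$ is
$$\rho(p,v)=\inf\{\mathrm{RI}^*(X): X\text{ has }p\text{ columns and }V(X)\le v\}.$$
The orthogonal case is $\rho(p,1)\sim2\log p$.

### 3.1. *Lower bounds.*

Let $\phi_k$ be the minimum of $|X\beta|^2/|\beta|^2$ over $1\le|\beta|_0\le k$. Since the columns have unit length, $\phi_{2k}$ is at least the ratio $\tau$ of the Introduction.

**THEOREM 3.1.** (i) *For every design and $1\le k\le p$,*
$$R_k\ge c\,\frac{k\log(ep/k)}{\log(e/\phi_{2k})}.$$

(ii) *Let $\lambda=\min\{1,\mathrm{RI}^*(X)/(2\log p)\}$. As $p\to\infty$, uniformly over designs,*
$$\lambda\log\big(eV(X)/\lambda\big)\ge1-o(1).$$

PROOF. We use the prior and notation of Lemma A.3, with $N=\lfloor p/k\rfloor$.

For (i), if $N<16$ it suffices to note that $R_k\ge k$. Otherwise take $A=13/\phi_{2k}$, and let $\hat\beta$ be least squares over the $(2N)^k$ support points of the prior. Then $|X(\hat\beta-\beta)|$ is at most twice the positive part of the maximum of fewer than $(2N)^k$ standard normal variables. Hence
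$$E|X(\hat\beta-\beta)|^2\le8k\log(2N)+8\le13k\log N .$$
If $j$ indices are misidentified, the loss is at least $4jA\phi_{2k}\log N=52j\log N$. So the average error probability is at most $1/4$, and Lemma A.3 gives $\lambda_k\log(eA/\lambda_k)\ge1/2$. Since $x\log(1/x)\le\sqrt x$, it follows that $\lambda_k\ge1/(16\log(eA))$. This proves (i).

For (ii), take $k=\lceil\log p\rceil$ and $V=V(X)$, and define $A$ by
$$\sqrt{2A\log N}=\sqrt V\,\big[\sqrt{2\log N}+(\log N)^{1/4}\big],$$
so that $A=V(1+o(1))$. The full least squares coefficients have variance at most $V$. In any one group, therefore, with probability $1-o(1)$ the true index is the only one whose estimate exceeds $\sqrt{2V\log N}$ in absolute value. Lemma A.3 gives $g(\lambda_k)\ge1-o(1)$, where $g(x)=x\log(eA/x)$. By (1.5), $\lambda_k\le(1+o(1))\lambda$. The result follows because $g$ increases on $(0,1]$ and $g(x)/x$ decreases. □

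Part (ii) recovers the lower bound $2\log p$ when $V(X)\to1$. When $V(X)\to\infty$ it gives
$$\mathrm{RI}^*(X)\ge(2-o(1))\,\frac{\log p}{\log V(X)} .$$

### 3.2. *Designs which nearly attain the bounds.*

The next theorem is the main step of the paper.

**THEOREM 3.2.** *For all integers $p\ge2$, $r\ge2$ and $d\ge1$, there is a design with $p$ columns such that*
$$F(X)\le Cd\,(1+r^{-d}\log p),\qquad \log(1/\lambda_{\min})\le Cd^4r^{d+1}\log r. \tag{3.1}$$

PROOF. See the Appendix.

Informally, the predictors are the leaves of a tree. Each node carries a block of factors shared by the leaves below it, and higher nodes carry stronger factors. A small cluster of nonzero coefficients cannot cancel the factors above it. It is therefore seen almost entirely in a few coordinates of one high node, and its exact position does not matter for prediction. A large cluster can cancel those factors and must be located, but this cost is shared among its many coefficients. The difficulty is to prevent cancellation without making the strengths grow too fast up the tree. This is done by using $d+1$ nested scales.

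**COROLLARY 3.3.** *For all $p\ge2$, $v\ge16$ and $0<\epsilon<1$,*
$$c\Big(1+\frac{\log p}{\log v}\Big)\le\rho(p,v)\le C\Big(1+\frac{\log p}{\log v}\Big)(\log\log v)^5, \tag{3.2}$$
*and, with $C_\epsilon$ depending only on $\epsilon$,*
$$\rho(p,v)\le C_\epsilon\Big(1+\frac{\log p}{(\log v)^{1-\epsilon}}\Big). \tag{3.3}$$
*Each upper bound holds for $\widetilde{\mathrm{RI}}(\gamma_\Pi)$, with a suitable $\Pi$, on a design with $\lambda_{\min}\ge1/v$.*

PROOF. If $\varrho$ is the largest absolute correlation between two columns, then $\phi_2=1-\varrho\ge(1-\varrho^2)/2\ge1/(2V(X))$. The lower bound now follows from (1.5) and Theorem 3.1(i) with $k=1$.

By Theorem 2.1(ii), it remains to bound $F$. Put $K=\log v$, and let $C_0\ge1$ be the second constant in (3.1). For (3.2), take $r=2$ and the largest $d$ with $C_0d^42^{d+1}\le K$. Then $d\le C\log K$ and $2^{-d}\le Cd^4/K$. For (3.3), take $d=\lceil2/\epsilon\rceil$ and the largest $r$ with $C_0d^4r^{d+2}\le K$. Then $r^d\ge c_\epsilon K^{1-\epsilon}$. If in either case there is no admissible choice, then $K$ is bounded and an orthogonal design will do. □

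Three cases are worth recording.

1. For fixed $v$ and $p\to\infty$, the fraction of $2\log p$ which must be paid is $(\log v)^{-1+o(1)}$, where $o(1)$ refers to large $v$. This fraction tends to 0, although every coefficient remains estimable with bounded variance.
2. For $v=p^{a}$ with any fixed $a>0$, the risk inflation can be $O((\log\log p)^5)$.
3. Bounded risk inflation requires $v$ to be at least a power of $p$, and is available when $\log v\ge(\log p)^{1+\epsilon}$.

## 4. Risk inflation against the condition number.

The designs of Section 3 have strong common factors and hence a large $\lambda_{\max}$. The following result shows that this cannot be avoided, and gives the exact rate of exchange. Write $\log_+x=\max(0,\log x)$.

**THEOREM 4.1.** *As $p\to\infty$, uniformly in $\kappa\ge1$,*
$$\inf_{\kappa(X)\le\kappa}\mathrm{RI}^*(X)=2\log_+(p/\kappa)+o(\log p).$$
*The same holds with $\inf_\Pi\mathrm{RI}(\gamma_\Pi)$ in place of $\mathrm{RI}^*(X)$.*

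PROOF. Since $\lambda_{\min}\le1$, we have $\lambda_{\max}\le\kappa(X)$. The lower bound therefore follows from Lemma A.4.

For the upper bound, put $L=\log p$ and fix $0<a\le1/2$. Apply Theorem 3.2 with $d=1$ and $r$ large. It yields a number $v=v(a)\geq 1$ and, for all large $p$, a design $X^0$ with $p$ columns such that
$$\lambda_{\min}\ge1/v,\qquad F(X^0)\le f\equiv a^2L/8 .$$
Let $g=\min\{p,\max(1,\lfloor\kappa/v\rfloor)\}$ and $q=\lceil p/g\rceil$. Let $X'X$ be block diagonal with $q$ blocks, each a principal submatrix of $X^{0\prime}X^0$ of order at most $g$. If $g=1$, then $\kappa(X)=1$, and otherwise $\kappa(X)\le gv\le\kappa$. Also $\log q\le\log_+(p/\kappa)+\log(4v)$.

Take $\Pi=(\sqrt f+u)^2$, where $u^2=2\log q+aL$. Then
$$8f/a=aL\le\Pi\le2\log q+3aL .$$
The procedure $\gamma_\Pi$ acts separately on each block. By Lemma A.1(ii), the blocks on which $\beta$ vanishes contribute at most $Cq\Pi e^{-u^2/2}=C\Pi p^{-a/2}=o(1)$ to the risk. By Lemma A.1(i), a block with $j\ge1$ nonzero coefficients contributes at most $j(\Pi+aL+16/a)/(1-a)$. Hence
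$$\mathrm{RI}(\gamma_\Pi)\le2\log_+(p/\kappa)+CaL$$
for all $p$ beyond a threshold depending only on $a$. Now let $a\to0$. □

## 5. Conclusion: what collinearity can buy.

The factor $\log p$ is not forced by the presence of $p$ linearly independent predictors. On any design, the unavoidable price and an appropriate penalty are both of order $F(X)$. This can be much smaller than $\log p$, but only in return for collinearity. Removing a fraction $a$ of $2\log p$ takes condition number $p^{a+o(1)}$. Dividing it by a large factor $D\le c\log p$ takes variance inflation $\exp(D^{1+o(1)})$, as long as the remaining risk inflation tends to infinity.

The factor $(\log\log v)^5$ in (3.2) is a gap, and we do not know whether any part of it is necessary. The designs of Theorem 3.2 are obtained by a random construction, and their constants are too large to be of numerical use. It would be interesting to find explicit ones.

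## APPENDIX

The following standard facts are used. If $Z$ is a standard normal vector and $f$ is 1-Lipschitz, then $f(Z)-Ef(Z)$ is sub-Gaussian with variance factor 1. In particular $P[f(Z)\ge Ef(Z)+x]\le e^{-x^2/2}$, and for $N$ subspaces $U$ of dimension at most $D$,
$$E\max_U|P_UZ|\le\sqrt D+\sqrt{2\log N} \tag{A.1}$$
[Boucheron, Lugosi and Massart (2013)]. Fano's inequality states that if $T$ is uniform on $N$ values and can be guessed from $Y$ with error probability $\epsilon$, then $I(T;Y)\ge(1-\epsilon)\log N-\log2$.

Put $\xi_k=(M_k-EM_k)_+$, so that $P[\xi_k\ge x]\le e^{-x^2/2}$. Then $E\max_k\xi_k^2/k\le2+\sum_k2e^{-k}/k<3$. Therefore
$$\max_k\frac{(EM_k)^2}{k}\le F(X)\le2\max_k\frac{(EM_k)^2}{k}+6. \tag{A.2}$$

The first lemma supplies the risk bounds in Theorems 2.1 and 4.1.

**LEMMA A.1.** *Let $f\ge F(X)$ and $\Delta=|P_{\gamma_\Pi}Y-X\beta|$.*

(i) *If $0<a<1$ and $\Pi\ge8f/a$, then for every fixed $\gamma$,*
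$$(1-a)E\Delta^2\le(1+a)B_\gamma^2+(\Pi+8f/a)|\gamma|+16/a .$$

(ii) *If $\beta=0$ and $\Pi=(\sqrt f+u)^2$ with $u\ge1$, then $E\Delta^2\le C\Pi e^{-u^2/2}$.*

PROOF. Let $l=|\gamma|+|\gamma_\Pi|$. Comparing the selected fit with $P_\gamma X\beta$ in (1.3) gives
$$\Delta^2\le B_\gamma^2+2M_l(\Delta+B_\gamma)+\Pi(|\gamma|-|\gamma_\Pi|).$$
The middle term is at most $a\Delta^2+aB_\gamma^2+2M_l^2/a$. By (A.2) and $f\ge1$,
$$M_l^2\le2lf+2\xi_l^2\le4lf+2W,\qquad W=\sum_{j\ge1}(\xi_j^2-j)_+ .$$
Since $EW\le\sum_j2e^{-j/2}<4$, part (i) follows.

For (ii), suppose that $|\gamma_\Pi|=l\ge1$. Then $\sqrt{\Pi l}\le\Delta\le M_l\le\sqrt{lf}+\xi_l$. Hence $\xi_l\ge u\sqrt l$ and $\Delta\le\xi_l\sqrt\Pi/u$. It follows that
$$E\Delta^2\le\frac{\Pi}{u^2}\sum_{l\ge1}E\,\xi_l^2\,I[\xi_l\ge u\sqrt l\,]\le\frac\Pi{u^2}\sum_{l\ge1}(u^2l+2)e^{-u^2l/2}\le C\Pi e^{-u^2/2}.\qquad\square$$

The next lemma is the converse needed for Theorem 2.1(i).

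**LEMMA A.2.** *For every $k$, $(EM_k)^2\le C(1+R_{2k})$.*

PROOF. Let $S_k=\{X\beta:|\beta|_0\le k,\ |X\beta|\le1\}$, so that $M_k=\sup_{x\in S_k}\varepsilon'x$. Let $N$ be the largest number of points of $S_{2k}$ at mutual distances greater than $1/2$.

If $N\ge16$, multiply these points by $t=(\frac12\log N)^{1/2}$ and give them the uniform prior. The mutual information is at most $t^2/2=\frac14\log N$, so by Fano's inequality every guess errs with probability at least $1/2$. Hence $R_{2k}\ge\frac12(t/4)^2=(\log N)/64$. In all cases, $\log N\le C(1+R_{2k})$.

Now build nets of $S_k$, starting from $T_0=\{0\}$. For each $y\in T_{j-1}$, choose a maximal subset of $\{x\in S_k:|x-y|\le2^{1-j}\}$ with mutual distances greater than $2^{-j}$. Link its points to $y$, and let $T_j$ consist of all the chosen points. Since $2^{j-1}(x-y)\in S_{2k}$, each subset has at most $N$ points. Thus stage $j$ has at most $N^j$ links, each of length at most $2^{1-j}$. By maximality, every point of $S_k$ is the limit of a chain of links. Therefore
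$$EM_k\le\sum_{j\ge1}2^{1-j}\sqrt{2j\log N}\le C\sqrt{\log N}.\qquad\square$$

Theorem 3.1 rests on an identity of Guo, Shamai and Verdú (2005). If a random vector $\theta$ has finite second moment and is independent of $\varepsilon$, and $Y_t=\sqrt t\,\theta+\varepsilon$, then
$$I(\theta;Y_t)=\tfrac12\int_0^tE\big|\theta-E[\theta\mid Y_x]\big|^2\,dx. \tag{A.3}$$
Wu and Verdú (2011) interpret $x$ times the integrand as a dimension. Here that dimension is at most $R_k$ at every scale.

**LEMMA A.3.** *Take $k$ disjoint groups of $N\ge2$ columns. Independently choose a uniform index $T_l$ in each group and a uniform sign $\zeta_l$, and put $\theta=\sum_l\zeta_lX_{T_l}$. Let $A\ge1$ and $t=2A\log N$. Suppose that the $T_l$ can be guessed from $Y_t$ with average error probability $\epsilon$. Then $\lambda_k=\min\{1,R_k/(2k\log N)\}$ satisfies*
$$\lambda_k\log(eA/\lambda_k)\ge1-\epsilon-\frac{\log2}{\log N}.$$

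PROOF. We may assume $\lambda_k<1$, so that $0<R_k/k<t$. The integrand in (A.3) is at most $E|\theta|^2=k$. It is also at most $R_k/x$, because a Bayes risk cannot exceed the minimax risk. Hence
$$I(\theta;Y_t)\le\tfrac12R_k\log(etk/R_k)=(k\log N)\,\lambda_k\log(eA/\lambda_k).$$
On the other hand, by independence and Fano's inequality,
$$I(\theta;Y_t)\ge\sum_lI(T_l;Y_t)\ge k[(1-\epsilon)\log N-\log2].\qquad\square$$

The following lemma gives the lower bound in Theorem 4.1. Its change of measure is the usual one for the strong converse of coding theory, a result due to Wolfowitz (1957).

**LEMMA A.4.** *If $u=\log(p/\lambda_{\max})\ge2$, then $\mathrm{RI}^*(X)\ge2u-C\sqrt{u\log u}$.*

PROOF. We may assume that $u$ is large. Let $k=\lceil u\rceil$. For each $i$,
$$\sum_j(X_i'X_j)^2=[(X'X)^2]_{ii}\le\lambda_{\max},$$
so at most $k^4\lambda_{\max}$ indices $j$ have $|X_i'X_j|>k^{-2}$. Greedy selection gives at least $e^u/k^4$ columns whose correlations are at most $k^{-2}$ in absolute value. From these, form $k$ groups of size $N=\lfloor e^u/k^5\rfloor$.

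Let $x=\sqrt{\log u}$ and $a=\sqrt{2\log N}-x$. Use the prior $\theta=a\sum_lX_{T_l}$, with the $T_l$ independent and uniform in their groups. Let $\theta^*$, with indices $T_l^*$, be a draw from the posterior. Any $2k$ of the selected columns have smallest Gram eigenvalue at least $1-2/k$. So the Bayes risk is
$$\tfrac12E|\theta-\theta^*|^2\ge a^2(1-2/k)\sum_lP[T_l^*\ne T_l]. \tag{A.4}$$

Fix $l$, condition on the other indices, and subtract their contribution from $Y$ to obtain $\tilde Y$. Given $T_l=i$, the event $X_i'\tilde Y>a+x$ has probability at most $e^{-x^2/2}$. Off this event, the likelihood ratio of $\tilde Y$ against pure noise is at most $e^{a^2/2+ax}=Ne^{-x^2/2}$. Under pure noise, the probabilities of the $N$ possible guesses sum to 1. Averaging over $i$ gives $P[T_l^*=T_l]\le2e^{-x^2/2}=2/\sqrt u$. Since $a^2=2u-O(\sqrt{u\log u})$, the result follows from (A.4) and (1.5). □

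The rest of the Appendix proves Theorem 3.2. Vectors are padded with zeros and regarded as sequences. For real $D\ge0$ and $0<\delta<1$, call $y$ *$(D,\delta)$-concentrated* if
$$\sum_{i>D}y_i^2\le\delta^2|y|^2 .$$
For $D=0$ this means $y=0$.

The basic step merges concentrated vectors into one, with limited cancellation and only slightly more coordinates. We use two known bounds. A $D\times D$ standard normal matrix has expected operator norm at most $2\sqrt D$ [Davidson and Szarek (2001)]. For $\eta\le1$, the unit sphere of $\mathbb R^q$ has an $\eta$-net with at most $2q(3/\eta)^{q-1}$ points [Rudelson and Vershynin (2009), Proposition 2.1]. Bounding a least singular value by such a net is standard.

**LEMMA A.5.** *Let $N$ and $k$ be positive integers, let $\mu\ge1$ and $0<h\le\mu$, and let*
$$t\ge[\log N+16\mu\log(2k)]/h .$$
*There are linear maps $H_1,\dots,H_N$ into $\mathbb R^D$, $D=\lfloor(\mu+h)k\rfloor$, each of norm at most 1, with the following property. Let $w_1,\dots,w_N$ be nonnegative integers with sum $w\le k$, and let each $y_j$ be $(\mu w_j,e^{-2t})$-concentrated. Then $z=\sum_jH_jy_j$ is $((\mu+2h)w,e^{-2t})$-concentrated, and*
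$$|z|\ge\exp\{-15t(\mu/h)\log(2k)\}\,\Big(\sum_j|y_j|^2\Big)^{1/2}.$$

PROOF. Put $\tau=e^{-t}$ and note that $\sqrt k\,\tau\le1/4$. Let $G_1,\dots,G_N$ be independent $D\times D$ matrices with independent $N(0,1/(16D))$ entries, each conditioned on $\|G_j\|\le1$. By Markov's inequality, each conditioning event has probability at least $1/2$. Let $G_j$ act on the first $D$ coordinates of a sequence.

Fix $(w_j)$ with $1\le w\le k$, and put $a=\lfloor(\mu+h)w\rfloor$. Form a matrix $A$ by placing side by side, for all $j$, the first $a$ rows and first $\lfloor\mu w_j\rfloor$ columns of $G_j$. It has $q$ columns, where $1\le q\le\mu w$. Moreover,
$$\|A\|\le\sqrt k,\qquad a-q+1\ge hw,\qquad D/a\le2k .$$
Recall that $P[\chi_a^2\le u^2a]\le(u\sqrt e)^a$. For a fixed unit vector $x$ this gives
$$P[\,|Ax|\le2\tau\,]\le2^w(19\sqrt k\,\tau)^a,$$
where the factor $2^w$ accounts for the conditioning. Using a $(\tau/\sqrt k)$-net, the probability that the least singular value of $A$ is below $\tau$ is at most
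$$2^w\cdot2q\,(3\sqrt k/\tau)^{q-1}(19\sqrt k\,\tau)^a\le\big[2(19\sqrt k)^{3\mu}\tau^h\big]^w\le(3N)^{-w}.$$
There are at most $N^w$ patterns with sum $w$, and $\sum_{w\geq1}3^{-w}<1$. So the $G_j$ can be fixed in such a way that every $A$ has least singular value at least $\tau$.

Let $\alpha=12t\mu/h$, let $\Lambda$ be diagonal with entries $\max(1,i/\mu)^{-\alpha}$, and put $H_j=\Lambda G_j$. The case $w=0$ is trivial, so let $w\ge1$. Write $|y|^2=\sum_j|y_j|^2$ and $x=\sum_jG_jy_j$. Then $|x|\le\sqrt k\,|y|$. Split each $y_j$ after coordinate $\mu w_j$. This shows that the first $a$ coordinates of $x$ have norm at least
$$\tau(1-\tau^2)|y|-\sqrt k\,\tau^2|y|\ge\tau|y|/2 .$$
Therefore
$$|z|\ge[(1+h/\mu)w]^{-\alpha}\,\tau|y|/2\ge(2k)^{-\alpha}\,\tau|y|/2,$$
which implies the stated lower bound.

The coordinates of $z$ beyond $(\mu+2h)w$ have norm at most $[(1+2h/\mu)w]^{-\alpha}\sqrt k\,|y|$. The ratio of this to $|z|$ is at most
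$$e^{-\alpha h/(3\mu)}\cdot2\sqrt k/\tau=2\sqrt k\,\tau^3\le\tau^2 .\qquad\square$$

**The construction.** Fix $p$, $r$ and $d$, and put
$$J=r^d,\qquad m=\lceil J^{-1}\log_2p\rceil,\qquad b=2^m,\qquad \delta=J^{-3}.$$
Consider the complete $b$-ary tree with leaves at height 0 and root at height $J$. Its $b^J\ge p$ leaves index the predictors.

Let a node have height $j\ge1$, and let $ir^s$, with $1\le i<r$, be the lowest nonzero term in the base-$r$ expansion of $j$. Call $s$ the *type* of the node and $i$ its *index*. Its *sources* are its descendants at height $j^-=j-ir^s$. Each source is a leaf or has type greater than $s$. [For $r=2$, the map $j\mapsto j^-$ is the one used in the data structure of Fenwick (1994).]

Put $h=m/d$ and $Q=10^5d^2r\log J$. For $0\le s\le d$, put
$$k_s=r^{2s+2},\quad N_s=b^{r^{s+1}},\quad \mu_s=m+2h(d-s),\quad t_s=100\,d\,r^{s+1},\quad a_s=Q(s+1)r^s .$$
Then $\mu_s/h\le3d$, $k_s\le J^4$ and $\log(2k_s)\le\min(2r^{s+1},5\log J)$. So Lemma A.5 applies with parameters $(N_s,k_s,\mu_s,h,t_s)$. It gives maps $H^s_1,\dots,H^s_{N_s}$ into a space of dimension at most $4mk_s$, and the factor in its lower bound is at least $\exp(-Qr^s/2)$. Note also that
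$$e^{-2t_s}\le\delta,\qquad e^{-a_s}\le\delta,\qquad a_s-(r-1)\sum_{s'<s}a_{s'}\ge Qr^s. \tag{A.5}$$

Number the nodes at each height from left to right. Let $H^s_u$ be the map whose subscript is congruent to the number of $u$ modulo $N_s$. The sources of a node of type $s$ are consecutive and fewer than $N_s$, so they receive different subscripts.

For $\beta\in\mathbb R^{b^J}$, define $\Psi_v\beta=\beta_v\in\mathbb R^1$ at a leaf $v$. At a node $v$ of type $s$ and index $i$, define
$$\Psi_v\beta=e^{ia_s}\sum_{u\text{ a source of }v}H^s_u\,\Psi_u\beta . \tag{A.6}$$
Let $\Psi\beta$ be the orthogonal direct sum of the $\Psi_v\beta$ over all nodes, including the leaves. The design will consist of normalized columns of $\Psi$.

Given $\beta$, let $w_v$ be the number of leaves at or below $v$ with nonzero coefficient. Call $v$ *light* if it is a leaf, or if it has type $s$ and $w_v\le k_s$. Otherwise call it *heavy*. The next lemma shows that a light node hides everything below it.

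**LEMMA A.6.** *If $v$ is light, then:*

(i) $\Psi_v\beta$ *is $(5mw_v,\delta)$-concentrated.*

(ii) $\sum_{u\text{ strictly below }v}|\Psi_u\beta|^2\le\delta^2|\Psi_v\beta|^2$.

PROOF. Both claims are trivial at a leaf. We use induction on the height, with (i) strengthened as follows: at a light node of type $s$, the vector $\Psi_v\beta$ is $((\mu_s+2h)w_v,e^{-2t_s})$-concentrated. This implies (i), since $\mu_s+2h\le5m$.

Let $v$ be light, with height $j$, type $s$ and index $i$. A source $u$ which is not a leaf has type $s'>s$. It is light because $w_u\le w_v\le k_s\le k_{s'}$. Also $\mu_{s'}+2h\le\mu_s$ and $t_{s'}\ge t_s$. So at every source, $\Psi_u\beta$ is $(\mu_sw_u,e^{-2t_s})$-concentrated, and Lemma A.5 gives the strengthened form of (i).

Let $\nu_l^2$ be the sum of $|\Psi_u\beta|^2$ over the descendants of $v$ at height $l$. Lemma A.5 also gives
$$|\Psi_v\beta|\ge e^{ia_s-Qr^s/2}\,\nu_{j^-}. \tag{A.7}$$
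Suppose that $j^-<l<j$, and that nodes at height $l$ have type $s'$ and index $i'$. Each such node below $v$ has at most $w_v\le J^4$ nonzero terms in (A.6). By the Cauchy–Schwarz inequality, $\nu_l\le J^2e^{i'a_{s'}}\nu_{l^-}$.

Iteration removes the nonzero digits of $l-j^-$ one at a time and reaches $j^-$ in at most $d+1$ steps. The digit in place $s$ is at most $i-1$, and the lower digits are at most $r-1$. By (A.5),
$$\nu_l\le J^{2d+2}e^{ia_s-Qr^s}\nu_{j^-}.$$
This also holds for $l=j^-$. By induction applied to the sources, $\sum_{l<j^-}\nu_l^2\le\nu_{j^-}^2$. Combining these bounds with (A.7),
$$\sum_{l<j}\nu_l^2\le(J+1)J^{4d+4}e^{-Qr^s}|\Psi_v\beta|^2\le\delta^2|\Psi_v\beta|^2.\qquad\square$$

Call a node *active* if $w_v\ge1$ and all its proper ancestors are heavy. For $\beta\neq0$, the active nodes form a subtree containing the root. Its terminal nodes are light and its other nodes are heavy.

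We sort the active heavy nodes into three classes. Let $v$ be one of them, of type $s$ and index $i$. Call $v$ a *top* if $i=r-1$ or $v$ is the root. Otherwise let $v^+$ be its ancestor $r^s$ levels higher. This ancestor is active and heavy, has type $s$ and index $i+1$, and has its sources at the same height as those of $v$. Call $v$ *tied* if it is the only active heavy descendant of $v^+$ at its own height, and *branching* otherwise.

Assign to each active node the integer
$$\ell_v=\begin{cases}w_v,&v\text{ light},\\ w_{v^+}-w_v,&v\text{ tied},\\ k_s,&v\text{ a top or branching, of type }s.\end{cases}$$
Let $U(\beta)$ be the coordinate subspace consisting of the first $5m\ell_v$ coordinates at each active node $v$, or all of its coordinates if it has fewer. The last lemma shows that this subspace is small and nearly contains $\Psi\beta$.

**LEMMA A.7.** *Let $1\le|\beta|_0\le k$. Then:*

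(i) *There are at most $3k$ active nodes.*

(ii) $\sum_v\ell_v\le13dk$.

(iii) $|\Psi\beta-P_{U(\beta)}\Psi\beta|\le4\delta|\Psi\beta|$.

PROOF. Throughout, $x$ denotes a leaf with $\beta_x\ne0$.

(i) The number of active nodes is $\sum_x\sum_v1/w_v$, where $v$ runs over the active nodes on the path from $x$ to the root. The lowest of these contributes at most 1. Consider the node $l\ge1$ steps above it, and choose $g$ with $r^g\le l<r^{g+1}$. One of the $l$ heights reached in these steps is divisible by $r^g$, and the node there is heavy. So $w_v>k_g>l^2$. The inner sum is therefore less than $1+\sum_ll^{-2}<3$.

(ii) The active light nodes have disjoint sets of leaves, so they contribute at most $k$. Now fix a type $s$.

The active heavy nodes of type $s$, ordered by ancestry, form a forest with at most $k/k_s$ terminal nodes. Every branching node has a sibling in this forest. In any forest, the number of nodes with a sibling is at most twice the number of terminal nodes. So branching nodes contribute at most $2k$.

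Suppose that $v$ is tied and that $x$ lies below $v^+$ but not below $v$. The ancestor of $x$ at the height of $v$ is light or inactive, so no node at or below it is both active and heavy. Hence $v^+$ is the lowest active heavy ancestor of $x$ of type $s$. Thus $x$ determines $v^+$, and so also $v$. Tied nodes therefore contribute at most $k$.

The tops contribute $\sum_x\sum_lk_s/w_{v_l}$, where $v_0,v_1,\dots$ are the tops of type $s$ above $x$, in increasing order of height. The term $l=0$ is less than 1. For $l\ge1$, there are $l$ consecutive multiples of $r^{s+1}$ between the heights of $v_0$ and $v_l$. If $r^g\le l<r^{g+1}$, one of them is divisible by $r^{s+1+g}$, and the ancestor of $x$ at that height is heavy. Hence $w_{v_l}>k_{s+1+g}>l^2k_s$. So the tops contribute at most $3k$.

Summing over types gives $k+6(d+1)k\le13dk$.

(iii) Every inactive node with $\Psi_v\beta\ne0$ lies below exactly one active light node. By Lemma A.6, the inactive nodes and the omitted coordinates of the active light nodes together contribute at most $2\delta^2|\Psi\beta|^2$ to the squared error. Nothing is omitted at tops, at branching nodes, or at tied nodes with $\ell_v>k_s$.

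Let $v$ be tied, of type $s$, with $\ell_v\le k_s$. Let $\beta^*$ be the restriction of $\beta$ to the leaves below $v^+$ but not below $v$. The nodes $v$ and $v^+$ apply the same maps to their common sources, so (A.6) gives
$$\Psi_v\beta=e^{-a_s}\Psi_{v^+}\beta-z,\qquad z=e^{-a_s}\Psi_{v^+}\beta^* .$$
The node $v^+$ is light for $\beta^*$. By Lemma A.6(i), $z$ is $(5m\ell_v,\delta)$-concentrated. So the omitted coordinates at $v$ have norm at most
$$\delta|\Psi_{v^+}\beta|+\delta|z|\le2\delta|\Psi_{v^+}\beta|+\delta|\Psi_v\beta| .$$
The map $v\mapsto v^+$ is one-to-one on tied nodes, so they contribute at most $9\delta^2|\Psi\beta|^2$. The total squared error is at most $11\delta^2|\Psi\beta|^2$. □

PROOF OF THEOREM 3.2. Normalize the columns of $\Psi$ and let $X$ be a design with the resulting Gram matrix. It suffices to prove (3.1) for all $b^J$ columns. Deleting columns does not increase $F$ or decrease $\lambda_{\min}$, and the remaining $p$ columns can be realized with any $n>p$.

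The leaf coordinates give $|\Psi\beta|\ge|\beta|$. If $\beta$ is a unit coordinate vector, then the root is light. Its index is 1 and its sources are the leaves, so Lemma A.6(ii) gives $|\Psi\beta|^2\le2e^{2a_d}$. Hence
$$\log(1/\lambda_{\min})\le2a_d+\log2\le Cd^4r^{d+1}\log r .$$

Next, fix $k$ and count the subspaces $U(\beta)$ with $1\le|\beta|_0\le k$. Each is determined by the active subtree and the integers $\ell_v$. Encoding a subtree by its depth-first walk shows that at most $(4b)^{3k}$ subtrees contain the root and have at most $3k$ nodes. Each has at most $2^{13dk+3k}$ labelings by nonnegative integers with sum at most $13dk$. By Lemma A.7, there are thus at most $e^{Cdmk}$ subspaces, each of dimension at most $65dmk$.

For a nonempty set $\gamma$ of at most $k$ leaves, let $U_\gamma$ consist of all coordinates at these leaves and their ancestors. There are at most $b^{Jk}\le e^{mJk}$ such subspaces, each of dimension at most $8mJ^5k$. If $\beta$ is supported on $\gamma$, then $\Psi\beta-P_{U(\beta)}\Psi\beta$ lies in $U_\gamma$. For a standard normal vector $Z$, Lemma A.7(iii) therefore gives
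$$\sup_{1\le|\beta|_0\le k}\frac{Z'\Psi\beta}{|\Psi\beta|}\le\max_{1\le|\beta|_0\le k}|P_{U(\beta)}Z|+4\delta\max_\gamma|P_{U_\gamma}Z| .$$
The left side has the distribution of $M_k$. By (A.1),
$$EM_k\le C\sqrt{dmk}+CJ^{-3}\sqrt{mJ^5k}\le C\sqrt{dmk}.$$
Finally, (A.2) gives $F(X)\le Cdm\le Cd(1+r^{-d}\log p)$. □
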